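\documentclass[11pt]{amsart}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[margin=1.3in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\HS}{\mathrm{HS}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\begin{document}
\title{A method to derive concentration bounds for non-Hermitian spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X$ be a real random matrix with $n$ columns and independent standardized entries whose densities and fourth moments are bounded. We prove that for every nonzero linear combination $p$ of minors, $\log|p(X)|$ lies within $O(\log n)$ of the logarithm of the Gaussian $L^2$ norm of $p$, with high probability. The same holds for quadratic polynomials in the minors if third moments vanish and sixteenth moments are bounded, and for every fixed degree if the entries are Gaussian. Under these assumptions we obtain eigenvalue concentration on all scales, with logarithmic error, for random compressions of an arbitrary complex matrix, for $A+X/\sqrt n$ with $A$ arbitrary, and for polynomials in random and deterministic matrices in which each non-Gaussian matrix occurs at most twice. For $A+X/\sqrt n$ with identically distributed entries, the density assumption can be dropped at the cost of a second logarithm and of polynomial bounds on $A$ and the test function.
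\end{abstract}
\maketitle

\section{Introduction}
Chatterjee and Ledoux \cite{CL} showed that most $k\times k$ principal submatrices of an arbitrary Hermitian matrix have nearly the same eigenvalue distribution. Meckes and Meckes \cite{MM} proved an analogue for compressions to a uniformly random subspace. Ng and Walters \cite{NW} treated these compressions, and compressions by a Gaussian matrix, using the Kac walk and a thermostat. The arguments of \cite{CL,NW} need a Markov chain whose steps have low rank, and the fact that such a step moves the eigenvalue counting function of a Hermitian matrix by $O(1)$. They bound the fluctuations of that function by $O(\sqrt k)$.

Without the Hermitian assumption, a perturbation of rank one can move every eigenvalue. The theorem of Chatterjee and Ledoux is then false, as we show in Section \ref{sec:first}. It is natural to ask whether random compressions of an arbitrary matrix still have a concentrated spectrum, on what scale, and whether rotation invariance matters.

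One consequence of low rank survives: the characteristic polynomial has bounded degree along every line whose direction has rank one. Our main result, Theorem \ref{main}, says that a polynomial with this property, evaluated at a random matrix with $n$ columns, is with high probability within a factor $n^{O(1)}$ of its Gaussian $L^2$ norm. The entries are assumed to be independent and standardized, with bounded densities. Degree one along these lines requires four moments. Degree two requires sixteen moments and a vanishing third moment. For higher degrees we require Gaussian entries.

We give three applications. In each, a linear eigenvalue statistic $\sum\varphi(z_i)$ is within $O(\|\Delta\varphi\|_1\log n)$ of a deterministic number that does not depend on the law of the entries. The norm $\|\Delta\varphi\|_1$ is invariant under dilations, so these are local laws. The first application answers the question above, under the assumptions for degree two, with $n=k$ and no dependence on the matrix being compressed or on its size. The second, under the assumptions for degree one, is a local law for $A+X/\sqrt n$ with an explicit limiting measure. It holds for every matrix $A$ and at every point of the plane. A version with error $\log^2n$, for polynomially bounded $A$ and test functions, allows discrete identically distributed entries. The third concerns polynomials in several random and deterministic matrices, where a non-Gaussian matrix may occur once or twice under the corresponding assumptions.

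For $A+X/\sqrt n$, universality on the global scale is a theorem of Tao and Vu \cite{TV}. The local law for $A=0$ is due to Bourgade, Yau and Yin \cite{BYY}. It was extended to variance profiles in \cite{AEK}, and to products under $4+\delta$ moments in \cite{GNT}. Spectral edges of deformed matrices are studied in \cite{CCEJ}, and deterministic equivalents for determinants of noisy perturbations in \cite{VZ}. We know of no earlier local law that is uniform in $A$. For polynomials in matrices with independent entries, convergence on the global scale is proved in \cite{CGH,Han1,Han2}.

Exposing a determinant one column at a time goes back to Girko; see \cite{NV}. Barvinok \cite{Bar} used such an exposure to compare a determinant with its second moment, losing a factor $e^{Cn}$. Han and Song \cite{HS} recently developed a second moment method for non-Hermitian spectra, with concentration bounds for polynomials that are affine in each row. For that larger class an exponential loss cannot be avoided, as the product of the diagonal entries shows. The new point here is that control along \emph{all} rank-one lines produces a column whose exposure costs only a factor $1+O(1/n)$.

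\section{Overview of method}
Let $p$ be a polynomial in the entries of a real $N\times n$ matrix, with values in a Hilbert space whose norm we write as $|\cdot|$. We say that $p$ has \emph{rank degree} at most $d$ if $t\mapsto p(Y+tuv^T)$ has degree at most $d$ for all $Y$, $u$ and $v$. Minors have rank degree at most one, so a polynomial of degree $d$ in the minors has rank degree at most $d$. Its ordinary degree may be as large as $dn$. Throughout, $Z$ is a matrix of independent standard Gaussians and
$$
\|p\|^2:=\E|p(Z)|^2 .
$$

Consider a real random matrix $X$ whose entries are independent, with mean $0$, variance $1$ and densities bounded by $K\geq2$. We call $X$ \em{$d$-admissible}\/\rm{} if one of the following holds:
\begin{itemize}
\item[(a)] $d=1$, and every entry satisfies $\E x^4\leq M$;
\item[(b)] $d=2$, and every entry satisfies $\E x^3=0$ and $\E x^{16}\leq M$;
\item[(c)] $d\geq 1$ is arbitrary, and the entries are Gaussian.
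\end{itemize}
Unless stated otherwise, $C$ and $c$ are positive constants depending only on $d$ and $M$.

\begin{thm}\label{main}
Let $X$ be a $d$-admissible $N\times n$ matrix, and let $p\neq0$ have rank degree at most $d$. Then, with $\theta=c/\log K\leq 1$,
\begin{equation}\label{moments}
\E|p(X)|^2\leq(2n)^C\|p\|^2,\qquad \E|p(X)|^{-2\theta}\leq(2n)^C\|p\|^{-2\theta}.
\end{equation}
In particular, for every $r>0$,
$$
\Prob\big(\big|\log|p(X)|-\log\|p\|\big|\geq r\big)\leq(2n)^Ce^{-\theta r}.
$$
\end{thm}

The thermostat of \cite{NW} acts on one column at a time. We also work column by column, starting from $Z$ and replacing its columns by those of $X$. Suppose that $\|p\|=1$. Freezing column $j$ at the value $x\in\mathbb{R}^N$ multiplies the squared norm by
$$
\xi_j(x):=\E\big(|p(Z)|^2\;\big|\;Z_j=x\big).
$$
We measure the cost of this step by
\begin{equation}\label{cost}
v_j:=\Var\,\xi_j(Z_j)+\mathbf{1}_{d=2}\sum_{i=1}^N\|\partial_{ij}^2p\|^2 .
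\end{equation}
The second term accounts for non-Gaussian fourth moments. If $p$ only had bounded degree in each column, every $v_j$ could be of order one. Bounded rank degree forces
$$
v_1+\dots+v_n\leq C .
$$
We freeze the cheapest column and show that each ratio in \eqref{moments} changes by a factor of at most $1+C/n$. The frozen polynomial still has rank degree at most $d$ in the other columns, so we can repeat. The total cost is $\prod_{k\leq n}(1+C/k)\leq(en)^C$.

\section{Polynomials of bounded rank degree}
We begin with a Bernstein inequality that does not depend on the dimensions. Write $\partial_H=\sum H_{ij}\partial_{ij}$ for a real matrix $H$. The case $d=1$ of part (i) is closely related to Yang's bound for pairs of fermions \cite{Yang}.

\begin{lem}\label{bern}
Let $p$ have rank degree at most $d$.
\begin{itemize}
\item[(i)] $\|\partial_Hp\|\leq\beta\|H\|_{\HS}\|p\|$ for every $H$, where $\beta=d\sqrt{d+1}$.
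\item[(ii)] If $d=2$, then $\sum_{i,j}\|\partial_{ij}^2p\|^2\leq4\|p\|^2$.
\end{itemize}
\end{lem}

\begin{proof}
By taking coordinates we may assume that $p$ is complex valued. The Fock norm is defined by $\|\sum c_\alpha x^\alpha\|_F^2=\sum\alpha!\,|c_\alpha|^2$. The map $p\mapsto\E\,p(\,\cdot+Z)$ sends monic Hermite polynomials to monomials, so it is an isometry from $\|\cdot\|$ to $\|\cdot\|_F$. It commutes with derivatives and does not increase the rank degree. It is therefore enough to prove the lemma for $\|\cdot\|_F$. In this norm the adjoint of $\partial_H$ is multiplication by $\ell_H=\sum H_{ij}x_{ij}$.

We use standard facts from Schur--Weyl duality; see \cite[Chapters 5 and 9]{GW}. A homogeneous polynomial of degree $r$ has a unique expression $\sum A_{\mathbf{i}\mathbf{j}}x_{i_1j_1}\cdots x_{i_rj_r}$ in which $A:(\C^n)^{\otimes r}\to(\C^N)^{\otimes r}$ commutes with the symmetric group $S_r$. Its squared Fock norm is $r!\,\|A\|_{\HS}^2$. For a partition $\lambda$ of $r$, let $\chi_\lambda$ be the irreducible character, $f^\lambda$ its dimension, and
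$$
P_\lambda=\frac{f^\lambda}{r!}\sum_{\sigma\in S_r}\chi_\lambda(\sigma)\sigma .
$$
Let $\mathcal{H}_\lambda$ be the space of polynomials with $A=P_\lambda AP_\lambda$, and let $\Pi_\lambda$ be the orthogonal projection onto it. The nonzero spaces $\mathcal{H}_\lambda$ decompose the polynomials orthogonally into inequivalent irreducible $GL_N\times GL_n$ modules. Such a module contains the product of the leading principal minors whose sizes are the column lengths of $\lambda$, and this product has degree $\lambda_1$ in $x_{11}$. Rank degree is invariant under multiplication by invertible matrices on either side. Hence $p$ lies in the sum of the $\mathcal{H}_\lambda$ with $\lambda_1\leq d$.

We think of basis tensors as words. In a word that occurs in the range of $P_\lambda$, the multiplicities of the letters form a partition dominated by $\lambda$. In particular, no letter occurs more than $\lambda_1$ times. If $\lambda$ has two columns, of lengths $r_1\geq r_2$, then at most $r_2$ letters occur twice.

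We need two identities. Let $m\in\{1,2\}$, let $\mu$ be a partition of $r-m$, and put $\Gamma=S_{r-m}\times S_m$. By Pieri's rule, $\mu\otimes\mathrm{trivial}$ occurs once in the restriction of $\lambda$ to $\Gamma$ if $\lambda$ is obtained by adding $m$ boxes to distinct columns of $\mu$. Otherwise it does not occur, and the left sides of \eqref{fresh} and \eqref{average} below vanish. Assume that it occurs. Let $v$ be in the range of $P_\mu$, and let $h$ be a letter that does not appear in $v$. Only $\sigma\in\Gamma$ contribute to $\langle v\otimes h^{\otimes m},P_\lambda(v\otimes h^{\otimes m})\rangle$, so orthogonality of characters gives
\begin{equation}\label{fresh}
|P_\lambda(v\otimes h^{\otimes m})|^2=\rho_m|v|^2,\qquad\rho_m=\frac{f^\lambda}{\binom rmf^\mu}.
\end{equation}
Next let $q\in\mathcal{H}_\mu$ have coefficient matrix $A$, and if $m=2$ let $H$ have rank one. The coefficient matrix of $\Pi_\lambda(\ell_H^mq)$ is the average of the $S_r$-conjugates of $B=P_\lambda(A\otimes H^{\otimes m})P_\lambda$. By Schur's lemma for $\Gamma$, we have $B=B_0\otimes Q$, where $B_0$ acts between the multiplicity spaces and $Q$ projects the irreducible $S_r$-module onto its copy of $\mu\otimes\mathrm{trivial}$. Averaging replaces $Q$ by $f^\mu/f^\lambda$ times the identity. Thus
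\begin{equation}\label{average}
\|\Pi_\lambda(\ell_H^mq)\|_F^2=r!\,\frac{f^\mu}{f^\lambda}\,\|P_\lambda(A\otimes H^{\otimes m})P_\lambda\|_{\HS}^2 .
\end{equation}

To prove (i), take $m=1$ and $\lambda_1\leq d$. Let $h$ be any unit vector, which we make a letter by changing basis, and adjoin a new letter $h'$. The tensor $P_\lambda(v\otimes h')$ is a combination of words with one $h'$ and at most $d$ copies of $h$. Replacing $h'$ by $h$ commutes with $S_r$ and is at most $(d+1)$-to-one on these words. So \eqref{fresh} gives
$$
|P_\lambda(v\otimes h)|^2\leq(d+1)\rho_1|v|^2 .
$$
Apply this to each column of $A\otimes H$, and discard the projection on the right in \eqref{average}. We get
$$
\|\Pi_\lambda(\ell_Hq)\|_F^2\leq(d+1)\|H\|_{\HS}^2\|q\|_F^2 .
$$
Among diagrams with at most $d$ columns, there are at most $d$ ways to add a box and at most $d$ ways to remove one. On the sum of these $\mathcal{H}_\lambda$, the operator $\partial_H$ is therefore a block matrix with at most $d$ nonzero blocks in each row and column, each of norm at most $\sqrt{d+1}\,\|H\|_{\HS}$. This proves (i).

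For (ii), note that $\partial_{ij}^2$ annihilates $\mathcal{H}_\lambda$ if $\lambda$ has at most one column. If $\lambda$ has columns $r_1\geq r_2\geq1$, it maps $\mathcal{H}_\lambda$ into $\mathcal{H}_\mu$, where $\mu$ has columns $r_1-1$ and $r_2-1$. Different $\lambda$ give different $\mu$, so we may assume $p\in\mathcal{H}_\lambda$. Since $p$ has degree at most two in each row and each column, $q=\partial_{ij}^2p$ involves neither row $i$ nor column $j$. We can therefore apply \eqref{fresh} to both projections in \eqref{average}:
$$
\|\Pi_\lambda(x_{ij}^2q)\|_F^2=\kappa\|q\|_F^2,\qquad
\kappa=r(r-1)\frac{f^\mu}{f^\lambda}\rho_2^2=\frac{4}{(r_1+1)r_2}.
$$
Here we used the hook formula $f^\lambda=r!\,(r_1-r_2+1)/((r_1+1)!\,r_2!)$. Let $p^{ij}\in\mathcal{H}_\lambda$ be the part of $p$ that has degree two in both row $i$ and column $j$. Then $\|q\|_F^2=\langle p^{ij},\Pi_\lambda(x_{ij}^2q)\rangle$, so $\|q\|_F^2\leq\kappa\|p^{ij}\|_F^2$. Each monomial of $p$ belongs to at most $r_2^2$ of the $p^{ij}$, and $\kappa r_2^2\leq4$. Summing over $i$ and $j$ proves (ii).
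\end{proof}

\begin{lem}\label{columns}
If $p$ has rank degree at most $d$ and $\|p\|=1$, then the costs \eqref{cost} satisfy $\sum_jv_j\leq C$.
\end{lem}

\begin{proof}
Let $F(Y)=\E|p((Y+Z)/\sqrt2)|^2>0$. Lemma \ref{bern}(i), applied to $p((Y+\cdot\,)/\sqrt2)$, gives $|\partial_HF|\leq2\beta\|H\|_{\HS}F$. So $\log F$ is $2\beta$-Lipschitz. Since $\E F(Z)=1$, Gaussian concentration and Jensen's inequality give $\E F(Z)^2\leq e^{8\beta^2}$.

Let $q_m$ be the component of $|p|^2$ in the span of the Hermite polynomials of degree $m$. Mehler's formula says that $F=\sum2^{-m/2}q_m$, and therefore
$$
\sum_{m\leq2d}\|q_m\|^2\leq4^de^{8\beta^2}.
$$
The function $\xi_j-1$ is the orthogonal projection of $|p|^2$ onto the centered functions of column $j$. These spaces are mutually orthogonal, and $\xi_j$ has degree at most $2d$. Hence $\sum_j\Var\,\xi_j(Z_j)\leq4^de^{8\beta^2}$. Lemma \ref{bern}(ii) bounds the other terms.
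\end{proof}

To take negative moments we need a small ball estimate that is uniform in $N$.

\begin{lem}\label{small}
Let $x$ be a column of a $d$-admissible matrix. Let $Q$ be a Hilbert space valued polynomial of degree at most $d$ with $\|Q\|=1$. Then $\Prob(|Q(x)|\leq t)\leq CK^3t^c$ for all $t>0$.
\end{lem}

\begin{proof}
We first reduce to real polynomials. Let $g$ be a standard Gaussian vector in the real span of the values of $Q$, and put $Q_g=\mathrm{Re}\langle g,Q\rangle$. By the Paley--Zygmund inequality, $\|Q_g\|^2\geq1/2$ with probability at least $1/12$. For fixed $x$, we have $|Q_g(x)|\leq5|Q(x)|$ with probability at least $24/25$. Both hold with probability at least $1/24$. Hence $\Prob(|Q(x)|\leq t)$ is at most $24$ times the supremum of $\Prob(|Q_g(x)|\leq5t)$ over those $g$ with $\|Q_g\|^2\geq1/2$. We may thus assume that $Q$ is real and that $t$ is small. Case (c) is then the inequality of Carbery and Wright \cite{CW}.

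Suppose that $Q=a_0+\langle a,x\rangle$. By \cite{RV}, the density of $\langle a,x\rangle$ is at most $\sqrt2K/|a|$. If $|a|\geq\sqrt t$, this gives the bound $3K\sqrt t$. Otherwise $|a_0|$ is close to $1$, and Chebyshev's inequality gives the bound $4t$. This settles case (a), using only the means, variances and densities.

In case (b), let $h_m$ denote the orthonormal Hermite polynomials, and write
$$
Q=a_0+\sum_iq_i(x_i)+\sum_{i<l}a_{il}x_ix_l,\qquad q_i=b_ih_1+b_i'h_2 .
$$
Put $\sigma_i=\|q_i\|$ and $\sigma^2=\sum\sigma_i^2$.

Suppose first that $\sum a_{il}^2\geq t$. Split the indices into sets $I$ and $J$ so that the matrix $B$ of coefficients between $I$ and $J$ has $\|B\|_{\HS}^2\geq t/2$. Let $y=(x-x')/\sqrt2$, where $x'$ is an independent copy of $x$. By two applications of the Cauchy--Schwarz inequality, the probability that $|Q|\leq t$ at all four points $(x_I,x_J)$, $(x_I',x_J)$, $(x_I,x_J')$, $(x_I',x_J')$ is at least $\Prob(|Q(x)|\leq t)^4$. Taking the alternating sum,
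$$
\Prob(|Q(x)|\leq t)^4\leq\Prob(|\langle y_I,By_J\rangle|\leq2t)\leq\Prob(|By_J|\leq t^{3/4})+CKt^{1/4}.
$$
The right side is at most $CKt^c$, by the vector valued case of degree one.

Now suppose that $\sum a_{il}^2<t$, and let $u=t^{1/4}$. The last sum in $Q$ exceeds $u$ in absolute value with probability at most $\sqrt t$. It remains to bound
$$
\Prob\Big(\Big|a_0+\sum_iq_i(x_i)\Big|\leq2u\Big).
$$
If some $\sigma_i\geq\sqrt u$, condition on the other coordinates. For $R\geq1$, the subset of $[-R,R]$ on which $q_i$ is within $2u$ of a given number has length at most $CR\sqrt{u/\sigma_i}$, by the Remez inequality. Taking $R=u^{-1/8}$ gives the bound $CKu^{1/8}+u^{1/4}$. If $\sigma\leq u^{1/4}$, then $|a_0|$ is close to $1$ and Chebyshev's inequality applies. In the remaining case, $\max\sigma_i/\sigma\leq u^{1/4}$. The density bound implies $\Var(x_i^2)\geq cK^{-2}$. As $\E x_i^3=0$, this gives $\Var\,q_i(x_i)\geq cK^{-2}\sigma_i^2$. The Berry--Esseen theorem now gives the bound $CK^3u^{1/4}$.
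\end{proof}

\begin{lem}\label{step}
Let $X$ and $p$ be as in Theorem \ref{main}, with $\|p\|=1$. Then, with $\theta=c/\log K\leq 1$, every column $X_j$ satisfies
$$
\E\,\xi_j(X_j)\leq1+Cv_j,\qquad\E\,\xi_j(X_j)^{-\theta}\leq1+Cv_j .
$$
\end{lem}

\begin{proof}
Write $x=X_j$, $\xi=\xi_j(x)$ and $v=v_j$, and recall that $v\leq C$. We have $\xi=|Q(x)|^2$, where $Q$ is $p$ regarded as a polynomial in column $j$ with values in the Gaussian $L^2$ space of the other columns. Expand it in orthonormal Hermite polynomials as $Q=\sum_{|\alpha|\leq d}h_\alpha Q_\alpha$. We claim that
\begin{equation}\label{three}
|\E\xi-1|\leq Cv,\qquad\E(\xi-1)^2\leq Cv,\qquad\Prob(\xi<1/2)\leq Cv^2 .
\end{equation}

We will use the following standard bound. Suppose that the variables $y_{i,m}$ are centered, have bounded fourth moments, and that $y_{i,m}$ is a function of $x_i$. Then
\begin{equation}\label{hyper}
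\E\Big(\sum_{1\leq|\alpha|\leq2d}c_\alpha\prod_{i:\,\alpha_i>0}y_{i,\alpha_i}\Big)^4\leq C\Big(\sum c_\alpha^2\Big)^2 .
\end{equation}
To see this, group the terms by their largest index $i$, apply the martingale inequality $\|\sum D_i\|_{L^4}^2\leq C\sum\|D_i\|_{L^4}^2$, and induct on the number of factors. In case (c), \eqref{three} follows at once.

In case (a), $\xi-1=L+\sum_iw_i(x_i^2-1)$, where $L$ is multilinear without constant term, $w_i=|Q_{e_i}|^2\geq0$, and $\|L\|^2+2\sum w_i^2=v$. The first two claims follow. By \eqref{hyper}, $\Prob(L<-1/4)\leq Cv^2$. For $s\geq0$ we have $\E e^{-s(x_i^2-1)}\leq e^{Ms^2/2}$, so $\Prob(\sum w_i(x_i^2-1)<-1/4)\leq e^{-c/v}\leq Cv^2$. This gives the third claim.

In case (b), the variables $h_\alpha(x)$ with $|\alpha|\leq2$ are still orthogonal, because the third moments vanish. Therefore
$$
\E\xi-1=\sum_i\frac{\E x_i^4-3}{2}|Q_{2e_i}|^2=\sum_i\frac{\E x_i^4-3}{4}\|\partial_{ij}^2p\|^2,
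$$
which proves the first claim. The polynomial $\xi_j$ has degree at most four. In its Hermite expansion the factors $h_1(x_i)$, $h_2(x_i)$ and $h_3(x_i)$ are centered, while $h_4(x_i)$ can only appear alone. So \eqref{hyper} applies to $\xi-\E\xi$ and gives $\E(\xi-\E\xi)^4\leq Cv^2$. The second claim follows. The third follows by Markov's inequality when $v$ is small, and is trivial otherwise.

By Lemma \ref{small}, $\E\xi^{-c}\leq CK^3$ for some $c>0$. Jensen's inequality then gives $\E\xi^{-2\theta}\leq C$ when $\theta$ is a small multiple of $1/\log K$. The quadratic $1-\theta(t-1)+8(t-1)^2$ is positive, and it dominates $t^{-\theta}$ for $t\geq1/2$. Hence
$$
\E\xi^{-\theta}\leq1+|\E\xi-1|+8\,\E(\xi-1)^2+\Prob(\xi<1/2)^{1/2}\big(\E\xi^{-2\theta}\big)^{1/2}\leq1+Cv. \qedhere
$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Fix $s\in\{1,-\theta\}$. Let $\Lambda_k$ be the supremum of $\E|p(X)|^{2s}$ over $d$-admissible $N\times k$ matrices with the given $K$ and $M$, and over $p$ of rank degree at most $d$ with $\|p\|=1$. Clearly $\Lambda_0=1$. Given such a $p$ with $k\geq1$, Lemma \ref{columns} provides a column $j$ with $v_j\leq C/k$. Conditionally on $X_j$, the polynomial $p$ has rank degree at most $d$ in the other columns. Its squared norm is $\xi_j(X_j)$, which is almost surely positive by Lemma \ref{small}. By Lemma \ref{step},
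$$
\E|p(X)|^{2s}\leq\Lambda_{k-1}\,\E\,\xi_j(X_j)^s\leq(1+C/k)\Lambda_{k-1}.
$$
Thus $\Lambda_n\leq(en)^C$, which is \eqref{moments}. The tail bound follows from Markov's inequality.
\end{proof}

We pass to zeros by the usual logarithmic potential formula. The norm $\|\Delta\varphi\|_1$ is taken with respect to area measure $d^2z$ on $\C$.

\begin{thm}\label{zeros}
Let $X_1,\dots,X_m$ be independent, where $X_l$ is $d_l$-admissible and has at most $n$ columns. Let $p_z$ be a polynomial of degree $k$ in $z$ whose coefficients are complex polynomials of rank degree at most $d_l$ in the $l$th matrix, for each $l$. Let $z_1,\dots,z_k$ be the zeros of $p_z(X_1,\dots,X_m)$, and define the probability measure
$$
\nu=\frac1{4\pi k}\Delta\log\E|p_z(Z_1,\dots,Z_m)|^2,
$$
where $Z_1,\dots,Z_m$ are independent Gaussian matrices. Then for all $\varphi\in C_c^2(\C)$ and $r>0$,
\begin{equation}\label{local}
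\Prob\Big(\Big|\sum_{i=1}^k\varphi(z_i)-k\int\varphi\,d\nu\Big|>r\|\Delta\varphi\|_1\Big)\leq(2n)^C\exp\Big(-\frac{cr}{\log K}\Big).
\end{equation}
The constants depend only on $m$, $M$ and the $d_l$.
\end{thm}

\begin{proof}
Let $W_l(z)$ be the average of $|p_z(X_1,\dots,X_l,Z_{l+1},\dots,Z_m)|^2$ over the Gaussian matrices. The function $\log W_0$ is subharmonic and equals $2k\log|z|+O(1)$ at infinity, so $\nu$ is a probability measure. Fix $z$ outside the finite set where $W_0$ vanishes. Given $X_1,\dots,X_{l-1}$, apply Theorem \ref{main} to $X_l$, taking as Hilbert space the $L^2$ space of $Z_{l+1},\dots,Z_m$. Doing this for $l=m,\dots,1$ shows that $R(z)=W_m(z)/W_0(z)$ satisfies
\begin{equation}\label{expmoment}
\E e^{\theta|\log R(z)|}\leq1+\E R(z)+\E R(z)^{-\theta}\leq(2n)^C .
\end{equation}
The leading coefficient of $p_z(X_1,\dots,X_m)$ is almost surely nonzero, and
$$
\sum_i\varphi(z_i)-k\int\varphi\,d\nu=\frac1{4\pi}\int\Delta\varphi(z)\log R(z)\,d^2z .
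$$
Now use Jensen's inequality for the probability measure $|\Delta\varphi|\,d^2z/\|\Delta\varphi\|_1$, then \eqref{expmoment} and Markov's inequality.
\end{proof}

The rank degree of a determinant is easy to bound.

\begin{lem}\label{count}
Let $P$ be a square matrix given by an expression in sums and products of matrices, in which $X$ and $X^T$ together occur $d$ times. Then $\det P$ has rank degree at most $d$ in $X$.
\end{lem}

\begin{proof}
The identity $\det(F+UV)=\det\left(\begin{smallmatrix}F&U\\-V&I\end{smallmatrix}\right)$ removes a product without repeating any factor, and it can be applied in the same way to one block of a block matrix. Using it repeatedly, we write $\det P=\det L$, where $L$ is affine in $X$ and contains $X$ and $X^T$ a total of $d$ times. Adding $tuv^T$ to $X$ adds to $L$ a fixed matrix of rank at most $d$, multiplied by $t$.
\end{proof}

\section{First Application: Compressions of an Arbitrary Matrix}\label{sec:first}
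We first check that principal submatrices of a non-Hermitian matrix need not have a concentrated spectrum. Let $G$ have order $2k$, with $k\geq2$, with ones above the diagonal and in the rest of the first column below the diagonal, and zeros elsewhere. Half of its principal submatrices of order $k$ omit the first index, and these are nilpotent. For the others, the Schur complement formula gives the characteristic polynomial
$$
z^{k-1}\big(z+1-(1+1/z)^{k-1}\big)=(z+1)\big(z^k-(z+1)^{k-1}\big)\frac{1}{z}+\frac{(z+1)^{k-1}}{z},
$$
which simplifies to $(z+1)(z^{k-1}-(z+1)^{k-2})$. It has no zeros in $|z|<1/2$. So this disc contains either all of the eigenvalues or none of them, each with probability $1/2$.

Compressions by a matrix with independent entries behave quite differently.

\begin{thm}\label{compress}
Let $G$ be any complex $N\times N$ matrix, let $1\leq k\leq N$, and let $S$ be a $2$-admissible $N\times k$ matrix. Let $V=S(S^TS)^{-1/2}$, and let $z_1,\dots,z_k$ be the eigenvalues of either $S^TGS$ or $V^TGV$. For each of these two choices there is a probability measure $\nu$, depending only on $G$ and $k$, such that for all $\varphi\in C_c^2(\C)$ and $r>0$,
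$$
\Prob\Big(\Big|\sum_{i=1}^k\varphi(z_i)-k\int\varphi\,d\nu\Big|>r\|\Delta\varphi\|_1\Big)\leq(2k)^C\exp\Big(-\frac{cr}{\log K}\Big).
$$
\end{thm}

\begin{proof}
The eigenvalues are the zeros of $\det(S^TGS-z)$ in the first case, and of $\det(S^T(G-z)S)$ in the second. By Lemma \ref{count}, both have rank degree at most two for every $z$, and hence so do their coefficients. Apply Theorem \ref{zeros}.
\end{proof}

When $S$ is Gaussian, the range of $V$ is uniformly distributed. We then have the compression by a Haar rotation and the Gaussian compression of \cite{NW}, now for an arbitrary matrix $G$. The theorem also shows that changing the law of the entries among $2$-admissible laws with fixed $K$ and $M$ changes smooth eigenvalue counts by only $O(\log k)$, on every scale.

\section{Second Application: A Local Law for Arbitrary Deformations}
For a complex $n\times n$ matrix $A$, put
$$
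\Phi_A(z)=\max_{t\geq0}\Big[\log\det\big((A-z)^*(A-z)+t\big)-nt\Big],\qquad\nu_A=\frac1{4\pi n}\Delta\Phi_A .
$$
By a formula of Zhong \cite{Zhong}, $\Phi_A(z)/(2n)$ is the logarithm of the Fuglede--Kadison determinant of $A+\mathbf{c}-z$, where $\mathbf{c}$ is a standard circular element free from $A$. So $\nu_A$ is the Brown measure of $A+\mathbf{c}$, and $\nu_0$ is the uniform measure on the unit disc. Our proofs use only the definition of $\Phi_A$.

\begin{thm}\label{deform}
Let $X$ be a $1$-admissible $n\times n$ matrix, let $A$ be any complex $n\times n$ matrix, and let $z_1,\dots,z_n$ be the eigenvalues of $A+X/\sqrt n$. For all $z\in\C$, $\varphi\in C_c^2(\C)$ and $r>0$, each of the events
$$
\Big|\log|\det(A+X/\sqrt n-z)|^2-\Phi_A(z)\Big|>r,
$$
$$
\Big|\sum_{i=1}^n\varphi(z_i)-n\int\varphi\,d\nu_A\Big|>r\|\Delta\varphi\|_1
$$
has probability at most $(2n)^C\exp(-cr/\log K)$.
\end{thm}

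\begin{proof}
Let $p_z(X)=\det(A-z+X/\sqrt n)$ and $W=(A-z)^*(A-z)$. Expand $p_z$ in the minors of $X$. Distinct minors are orthogonal, and a minor of size $j$ has squared norm $j!$. By the Cauchy--Binet formula, the squared moduli of the minors of $A-z$ of size $n-j$ add up to $e_{n-j}(W)$, the elementary symmetric function of the eigenvalues of $W$. Hence
$$
\|p_z\|^2=\sum_{j=0}^n\frac{j!}{n^j}\,e_{n-j}(W)=n\int_0^\infty e^{-nt}\det(W+t)\,dt .
$$
The maximum of the integrand is $e^{\Phi_A(z)}$. Since $\det(W+t)$ is increasing, integrating to the right of the maximizer gives $\|p_z\|^2\geq e^{\Phi_A(z)}$. For $t\geq2$ the logarithmic derivative of the integrand is at most $-n/2$, so $\|p_z\|^2\leq(2n+2)e^{\Phi_A(z)}$. Therefore \eqref{expmoment} remains true with $e^{\Phi_A}$ in place of $W_0$. Both bounds follow as in the proof of Theorem \ref{zeros}.
\end{proof}

Taking $\varphi(z)=\psi((z-z_0)/\eta)$ with $\psi$ fixed, we can count the eigenvalues near any point $z_0$, on any scale $\eta$, with error $O(\log n)$. No distinction between bulk, edges and singular points is needed.

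The theorem also holds for $X=(X'+iX'')/\sqrt2$, where $X'$ and $X''$ are independent and $1$-admissible. Indeed, $p_z$ has rank degree at most one in the $2n\times n$ matrix obtained by placing $X'$ above $X''$, and its norm is unchanged.

We next allow entries without a density, such as random signs.

\begin{thm}\label{discrete}
Let the entries of $X$ be independent copies of a fixed real random variable with mean $0$, variance $1$ and finite fourth moment. For every $a\geq1$ there is a constant $C$, depending only on $a$ and this law, with the following property. Suppose that $n\geq2$ and $\|A\|_{\mathrm{op}}\leq n^a$. Suppose that $\varphi\in C^2_c(\C)$ is supported in $\Omega=\{|z|\leq n^a\}$ and that $\|\Delta\varphi\|_2\leq n^a\|\Delta\varphi\|_1$. Then, with probability at least $1-Cn^{-a}$, the eigenvalues of $A+X/\sqrt n$ satisfy
$$
\Big|\sum_{i=1}^n\varphi(z_i)-n\int\varphi\,d\nu_A\Big|\leq C\|\Delta\varphi\|_1\log^2n .
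$$
\end{thm}

\begin{proof}
Let $D(z)=\log|\det(A+X/\sqrt n-z)|^2-\Phi_A(z)$ and $b=5a+4$. Fix $z\in\Omega$. The matrix $\sqrt n(A-z)$ has polynomially bounded norm. By \cite[Theorem 2.1]{TV2} there is a constant $B>0$ such that the least singular value of $\sqrt n(A-z)+X$ is at least $n^{-B}$, except with probability $Cn^{-b}$.

Put $\delta=n^{-B-b-3}$ and $\tilde X=\sqrt{1-\delta^2}\,X+\delta Z$. This matrix is $1$-admissible with $K=1/\delta$. By Markov's inequality, $\|\tilde X-X\|_{\HS}\leq n^{-B-2}$ except with probability $2n^{-b}$. When both events hold, replacing $X$ by $\tilde X$ changes $D(z)$ by $O(1)$. Theorem \ref{deform} for $\tilde X$ therefore gives a constant $C_1$ such that
$$
\Prob(|D(z)|>C_1\log^2n)\leq Cn^{-b},\qquad z\in\Omega .
$$
Let $\Omega'\subset\Omega$ be the random set where $|D|>C_1\log^2n$. By Fubini's theorem and Markov's inequality,
$$
\int_{\Omega'}|\Delta\varphi|^2\,d^2z\leq n^{3a-b}\|\Delta\varphi\|_1^2
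$$
except with probability $Cn^{-a}$. Also $\|X\|_{\HS}\leq n^{a+1}$ except with probability $n^{-2a}$. On this event all $|z_i|\leq2n^{a+1}$. Since the logarithm is locally square integrable and $-n\leq\Phi_A\leq Cn\log n$ on $\Omega$, we get $\|D\|_{L^2(\Omega)}\leq Cn^{a+2}$. By the Cauchy--Schwarz inequality and the choice of $b$, the set $\Omega'$ contributes at most $C\|\Delta\varphi\|_1$ to $\int|D\,\Delta\varphi|\,d^2z$. The rest of $\Omega$ contributes at most $C_1\|\Delta\varphi\|_1\log^2n$.
\end{proof}

\section{Third Application: Polynomials in Several Random Matrices}
\begin{thm}\label{poly}
Let $P$ be an expression in sums and products of independent $n\times n$ random matrices $X_1,\dots,X_m$, their transposes, and arbitrary complex deterministic matrices. Suppose that $X_l$ and $X_l^T$ together occur at most $d_l$ times, and that $X_l$ is $d_l$-admissible. Then the eigenvalues of $P$ satisfy \eqref{local} with $k=n$ and
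$$
\nu=\frac1{4\pi n}\Delta\log\E|\det(P(Z_1,\dots,Z_m)-z)|^2 .
$$
The constants depend only on $m$, $M$ and the $d_l$.
\end{thm}

\begin{proof}
Combine Lemma \ref{count} with Theorem \ref{zeros}.
\end{proof}

Under assumption (a), this covers deformed products $A_0+A_1X_1A_2X_2\cdots A_mX_m$. Under (b), it covers $X_1X_2\pm X_2X_1+A$, $X^2+A$ and $X+\tau X^T+A$. Under (c), it covers every polynomial. Normalizing factors can be absorbed into the deterministic matrices, whose norms play no role.

\section{Remarks}
The order $\log n$ in Theorem \ref{main} cannot be improved. For $p=\det$, the variable $|p(Z)|^2$ is a product of independent chi-squared variables with $1,\dots,n$ degrees of freedom. It follows that $|p(Z)|^2/\|p\|^2=n^{-1+o(1)}$ in probability. We do not claim that the logarithm is necessary for a fixed smooth test function in \eqref{local}.

Some restrictions on the entries are needed in Theorem \ref{main}. Without densities, $x_{11}-x_{12}$ may vanish with probability $1/2$. For $d\geq3$, take $n=1$ and $p=N^{-1/2}\sum_ih_d(x_i)$, with identically distributed entries. Then $\|p\|=1$, while $|p(X)|$ is of order $\sqrt N$ whenever $\E h_d(x_1)\neq0$. We do not know whether the vanishing of the third moment is needed when $d=2$, or whether Theorem \ref{poly} extends to non-Gaussian matrices that occur three or more times. In Theorems \ref{compress} and \ref{poly} the measure $\nu$ is given by a Gaussian second moment, and we have not identified it with a Brown measure.

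\end{document}
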